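# On Learning Wasserstein Barycenters: An Exponential Gap Between Two and Three Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we draw samples from $m$ probability measures, each supported on $n$ known points of $\mathbb R^d$, and wish to estimate their *Wasserstein barycenter*. The optimal value is easy to estimate, but the known error bound for the barycenter itself has an instance-dependent constant. We determine how the sample complexity grows with $n$ for every fixed $m$. It is polynomial if $m=2$ or $d=1$, and it is $2^{\Theta(n)}$ in all other cases. The lower bound holds for three measures in the plane with a unique barycenter and with all weights at least $\Omega(1/n)$. In dimension $18$, it also holds when the weights are randomly perturbed by a constant percentage. Both lower bounds come from model reductions that use dummy points to express linear constraints as ordinary Euclidean barycenter problems.

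## 1 Introduction

The *Wasserstein barycenter* [1] of $\mu^1,\dots,\mu^m$ minimizes the average squared $2$-Wasserstein distance to these measures. It is a standard way to average images, point clouds and histograms.

In applications, the inputs are often seen only through samples, or are subsampled to save time. Heinemann, Munk and Zemel [12] analyzed this situation for measures with $n$ atoms and $s$ samples per measure. In the plane, they showed that the empirical barycenter has excess objective value $O(\log n/\sqrt s)$. They also proved the rate $s^{-1/2}$ for the distance to the set of true barycenters, with a constant that depends on the underlying linear program.

The second guarantee is the relevant one whenever the barycenter is displayed or used downstream, and it leaves a basic question open:

*How many samples are needed, as a function of $n$, to learn the barycenter itself? Are polynomially many enough?*

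To our knowledge, no superpolynomial lower bound was known. We show that the answer changes abruptly at three measures.

Our starting point is the model reduction of Wang, Huang, Yang and Zhang [21], who build on [7]. They turn an outlier-robust barycenter problem, whose marginal constraints are inequalities, into an ordinary one by adding a *dummy point* that absorbs unmatched mass. They use this to obtain algorithms. We use it to transfer ill-conditioning from linear constraints to ordinary barycenters. The obstacle is that their dummy point has cost zero to every location, whereas ours must arise from squared Euclidean distances.

**Contributions:**

- We prove that every bounded linear system can be encoded, at size linear in its unary length, as the set of barycenters of three planar measures (Theorem 3.1). Consequently, for fixed $m\ge3$ and $d\ge2$, error $\epsilon$ requires $2^{\Omega(n)}/\epsilon^2$ samples for every estimator. The empirical barycenter needs only $2^{O(n)}/\epsilon^2$ samples, and $O(n^3/\epsilon^2)$ if $m=2$ or $d=1$ (Theorem 4.1). These upper bounds follow from classical sensitivity analysis; the lower bound is the new part.
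- We show that the difficulty is not confined to exceptional weights. With two dummy points per measure, we realize three-way packing problems in $\mathbb R^{18}$ (Theorem 3.3). This yields inputs whose barycenter depends chaotically on the weights throughout a box of constant relative width. For random weights in this box, $2^{\Omega(n)}$ samples are still necessary (Theorem 4.5).

### 1.1 Other Related Works

**Stability and estimation:** Carlier, Delalande and Mérigot [6] prove Hölder stability of barycenters when some inputs have regular densities. They also give discrete examples that are unstable when the *locations* move. Sampling from a discrete measure perturbs only its weights, and for that perturbation two measures are stable. Li, Zhu and Chen [14] study estimation under smoothness assumptions. Portales, Pauwels and Cazelles [17] bound the objective error for barycenters with few atoms.

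**Structure of the linear program:** Lin et al. [15] show that the fixed-support constraint matrix is not totally unimodular for $m\ge3$. Finding a sparse barycenter of three planar measures is NP-hard [5], although some barycenter can be found in polynomial time [3]. These results give no sample lower bound, because an ill-conditioned basis matters only if a Euclidean cost makes it optimal.

**Encodings of linear systems:** Theorem 3.1 is in the spirit of the universality results for three-way transportation polytopes [9] and for LP relaxations [18]. Its alternating cycles adapt the variable gadget for three-dimensional matching [11] and the switching components of discrete tomography, where three directions are known to be hard and unstable [2, 10]. Couplings with a constant sum are studied under the name joint mixability [20]. Repeated folding in a linear program goes back to Murty [16], and our count of linear pieces follows the idea of Lasota and Yorke [13].

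## 2 Preliminaries

**Notations:** The *supports* $X^1,\dots,X^m\subset\mathbb R^d$ have at most $n$ points each, and $R>0$ is the diameter of their union. An *input* is a tuple $\mu=(\mu^1,\dots,\mu^m)$ of probability measures on these supports. We write $W_z$ for the $z$-Wasserstein distance, where $z\ge1$ is fixed. For a tuple of points, $\bar x=\frac1m\sum_l x^l$.

**Definition 2.1 (Wasserstein barycenter).** $\mathrm{Bar}(\mu)$ is the set of probability measures $\nu$ on $\mathbb R^d$ that minimize $\frac1m\sum_{l}W_2^2(\mu^l,\nu)$.

**Definition 2.2 (Minimax risk).** An estimator knows the supports, receives $s$ independent samples from each $\mu^l$, and outputs a probability measure $\hat\nu$. It may be randomized. We define
$$\mathrm{err}(\hat\nu,\mu)=\inf_{\nu\in\mathrm{Bar}(\mu)}\frac{W_z^z(\hat\nu,\nu)}{R^z},\qquad \mathcal R(m,d,n,s)=\sup_{X^1,\dots,X^m}\ \inf_{\hat\nu}\ \sup_\mu\ \mathbb E\,\mathrm{err}(\hat\nu,\mu).$$

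Thus the estimator only has to approach *some* barycenter. The next lemma is the standard multi-marginal formulation [1, 4].

**Lemma 2.3.** Call a coupling of $\mu^1,\dots,\mu^m$ *optimal* if it maximizes $\mathbb E\sum_{l<l'}\langle x^l,x^{l'}\rangle$. The barycenters are exactly the laws of $\bar x$ under optimal couplings.

Our lower bounds place the hard information in the mass of one isolated atom.

**Definition 2.4 (Readable family).** A family of inputs on common supports is *$\kappa$-readable with value $\theta(\mu)$* if there is a point $y^*$ with the following property. Every barycenter of every member $\mu$ has mass $\theta(\mu)$ at $y^*$, and has no other mass at distance less than $\kappa R$ from $y^*$.

**Lemma 2.5.** For such a family, let $\hat\theta$ be the mass that $\hat\nu$ gives to the open ball of radius $\kappa R/2$ around $y^*$. Then $\mathrm{err}(\hat\nu,\mu)\ge(\kappa/2)^z\,|\hat\theta-\theta(\mu)|$.

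Appendix A proves both lemmas.

**Organization:** Section 3 gives the two reductions. Section 4.1 determines the worst-case sample complexity, and Section 4.2 treats random weights.

## 3 Model Reduction

### 3.1 Linear Systems as Planar Barycenters

Let $A$ be an integer matrix with no zero row, whose columns satisfy $\|A_j\|_1\ge2$. Fix a positive vector $u$ and a marked column $j^*$. Put
$$\mathcal P(b)=\{w: Aw=b,\ 0\le w\le u\},\qquad N=\sum_j\|A_j\|_1,\qquad Z=4\sum_j\|A_j\|_1u_j .$$

**Theorem 3.1.** There are supports $X^1,X^2,X^3\subset\mathbb Z^2$, each with at most $4N+2$ points of norm $N^{O(1)}$, and there is an input $\mu_b$ on them for every $b$ with $\mathcal P(b)\neq\emptyset$, such that:

(i) $\mathrm{Bar}(\mu_b)$ is the image of $\mathcal P(b)$ under an injective affine map $w\mapsto\nu_w$. For any $w\in\mathcal P(b)$, every input weight is at least $\min_j\min\{w_j,u_j-w_j\}/Z$.

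(ii) Changing one entry of $b$ by $\delta$ changes four weights of the third measure by $|\delta|/Z$ each, and changes nothing else.

(iii) There is a fixed point $y^*$ with $\nu_w(\{y^*\})=w_{j^*}/Z$. All other atoms of $\nu_w$ are at distance at least $R/84$ from $y^*$.

We describe the construction here and verify it in Appendix B.

**The dummy row:** Replace variable $j$ by $\|A_j\|_1$ copies, one for each unit of its coefficients. Each copy $k$ inherits the upper bound $u_k:=u_j$. Link the copies of a variable by a cycle of equations $w_k-w_{k'}=0$. Then add a *dummy row*, equal to minus the sum of all other equations.

The new system $Bw=\beta$ is equivalent to the old one. It has $N$ columns and at most $2N+1$ rows. Because of the dummy row, every column has entries $+1$ in two rows $e,f$ and entries $-1$ in two rows $g,h$. These four rows are distinct, and all other entries are zero.

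**Labels:** Take one formal symbol for each row, a symbol $\rho_k$ for each copy $k$, and one more symbol $\Delta$. Labels are integer combinations of symbols.

The third measure has the labels $\alpha$ and $\alpha+\Delta$ for every row $\alpha$. A copy $k$ with rows $e,f,g,h$ contributes the labels $\rho_k+P_i$ to the first measure and $\rho_k+Q_i$ to the second, for $i=0,\dots,3$. The table defines $P_i$ and $Q_i$ and lists all differences $Q_i-P_{i'}$.

| | $P_0=0$ | $P_1=e-g$ | $P_2=e+f-g-h$ | $P_3=f-h$ |
|---|---|---|---|---|
| $Q_0=e$ | $\boxed{e}$ | $\boxed{g}$ | $g+h-f$ | $e-f+h$ |
| $Q_1=e+f-g$ | $e+f-g$ | $\boxed{f}$ | $\boxed{h}$ | $e-g+h$ |
| $Q_2=e+f-h+\Delta$ | $e+f-h+\Delta$ | $f+g-h+\Delta$ | $\boxed{g+\Delta}$ | $\boxed{e+\Delta}$ |
| $Q_3=f+\Delta$ | $\boxed{f+\Delta}$ | $f+g-e+\Delta$ | $g+h-e+\Delta$ | $\boxed{h+\Delta}$ |

A triple of labels $(P,Q,T)$, one from each measure, is *matched* if $T=Q-P$. The boxed entries are the matched triples of copy $k$.

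**Weights:** The eight labels of copy $k$ have weight $u_k/Z$ each. Let $U^\pm_\alpha$ be the sum of $u_k$ over the copies with $B_{\alpha k}=\pm1$. The labels $\alpha$ and $\alpha+\Delta$ have weights
$$(U^-_\alpha+\beta_\alpha)/Z\qquad\text{and}\qquad(U^+_\alpha-\beta_\alpha)/Z. \tag{1}$$

**Locations:** Appendix B defines an additive map $\lambda$ from labels to integers that preserves all relevant distinctions between them. We place the labels $P,Q,T$ at
$$p\,(1,0),\quad q\,(-1,1),\quad r\,(-1,-2),\qquad\text{where } p=\lambda(P),\ q=-\lambda(Q),\ r=\lambda(T).$$
Any two of these three directions have inner product $-1$. Hence
$$\sum_{l<l'}\langle x^l,x^{l'}\rangle=\tfrac12(p^2+q^2+r^2)-\tfrac12(p+q+r)^2, \tag{2}$$
so the Euclidean cost penalizes exactly the unmatched triples.

### 3.2 Packing Problems as Augmented Barycenters

The weights (1) lie in a proper affine subspace. To allow arbitrary perturbations of the weights, we pass from equations to inequalities.

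**Problem 3.2 (Three-way packing).** We are given *items* of three colors with capacities $c_i>0$. We are also given a list of triples, each containing one item of each color, with gains $\gamma_t>0$. Maximize $\sum_t\gamma_tw_t$ subject to $w\ge0$ and $\sum_{t\ni i}w_t\le c_i$ for every item $i$.

We call the list *sparse* if, for every set of at least two listed triples, at least four items lie in exactly one of them.

**Theorem 3.3.** Fix a sparse list, its gains, and a marked triple $t^*$. There are supports $X^1,X^2,X^3\subset\mathbb R^{18}$ and a point $y^*$, where $X^l$ has one point per item of color $l$ and two dummy points, with the following property.

Let $\mu$ be any input that gives weight $c_i/Z$ to each item $i$ and weight at least $\sum_ic_i/Z$ to each dummy point, for some $Z>0$. Then every barycenter of $\mu$ has mass $w_{t^*}/Z$ at $y^*$, for some optimal solution $w$ of Problem 3.2. It has no other mass at distance less than $R/8$ from $y^*$.

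Appendix B contains the proof.

**Remark 3.4.** The Euclidean cost is a sum of pairwise terms. With one dummy point per measure, rewarding a triple would therefore also reward some pair inside it. We avoid this by giving each measure one dummy point for each of the other two colors.

## 4 Sample Complexity

### 4.1 Worst-case Weights

**Theorem 4.1.** Let $\mathcal R=\mathcal R(m,d,n,s)$.

(i) If $m=2$ or $d=1$, then $\mathcal R\le 2n^{3/2}/\sqrt s$.

(ii) For all $m$ and $d$, we have $\mathcal R\le m^{2+mn/2}\,n^{3/2}/\sqrt s$.

(iii) If $m\ge3$, $d\ge2$ and $n\ge42$, then for a constant $c_{m,z}>0$,
$$\mathcal R\ \ge\ c_{m,z}\min\Big\{1,\ \frac{2^{n/12}}{\sqrt{ns}}\Big\}.$$

Any empirical barycenter attains (i) and (ii). The inputs used for (iii) have unique barycenters, and all their weights are at least $1/(27n)$.

**Remark 4.2.** (i) The supports in the lower bound have polynomially bounded integer coordinates. After scaling by $3$, the barycenters lie on the integer grid as well. So the bound also holds for the fixed-support problem, and three images of side length $D$ can require $2^{D^{\Omega(1)}}$ samples.

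(ii) The proof gives two inputs at $\ell_1$-distance $2^{-\Omega(n)}$ whose barycenters are at $W_1$-distance $\Omega(R)$. Hence any regularized or trimmed substitute for the barycenter has bias $\Omega(R)$ or Lipschitz constant $2^{\Omega(n)}R$.

The upper bounds use the following form of the proximity theorem of Cook et al. [8]. Appendix C includes a proof.

**Lemma 4.3.** Let $\mathbf a,\mathbf a'$ be the concatenated weight vectors of two inputs on the same supports. For every optimal coupling $\pi$ of the first input, there is an optimal coupling $\pi'$ of the second with
$$\|\pi-\pi'\|_1\le mn\,\Gamma\,\|\mathbf a-\mathbf a'\|_1 .$$
Here $\Gamma=1$ if $m=2$, and $\Gamma=m^{mn/2}$ in general.

*Proof of Theorem 4.1.* **Upper bounds:** The empirical weights satisfy $\mathbb E\|\hat{\mathbf a}-\mathbf a\|_1\le m\sqrt{n/s}$. All barycenters lie in a convex set of diameter $R$, so their normalized $W_z^z$ distance is at most their total variation distance. Lemmas 2.3 and 4.3 therefore give
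$$\mathbb E\,\mathrm{err}\le m^2n^{3/2}\,\Gamma/(2\sqrt s).$$
This proves (ii) and the case $m=2$.

If $d=1$, the quantile function of the barycenter is the average of the input quantile functions [1]. By convexity, $W_z^z(\hat\nu,\nu)\le\frac1m\sum_lW_z^z(\hat\mu^l,\mu^l)$. The right side has expectation at most $R^z\sqrt{n/s}$.

**A doubling chain:** Let $m=3$, $L=\lfloor(n-18)/12\rfloor$, and $u_j=1+L2^{j-L}$ for $0\le j\le L$. Consider the system
$$w_0=\frac{u_0}2+\tau,\qquad w_{j+1}-2w_j=\frac{u_{j+1}}2-u_j\quad(0\le j<L),$$
with the last equation written twice and with $j^*=L$. Every column has norm between $2$ and $5$. Also $N=3L+4$, so $4N+2\le n$. Since $L\le\sum_ju_j\le4L$, we have $8L\le Z\le80L$.

The unique solution is $w_j=u_j/2+2^j\tau$. If $|\tau|\le\tau_0:=L2^{-L}/4$, then $w_j\in[u_j/4,3u_j/4]$ for all $j$.

Theorem 3.1 now gives inputs $\mu_\tau$ with unique barycenters and with all weights at least $1/(4Z)\ge1/(27n)$. These inputs form a $\frac1{84}$-readable family with value
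$$\theta_\tau=(u_L/2+2^L\tau)/Z .$$

**Two indistinguishable inputs:** Take $\tau=\min\{\tau_0,\frac14\sqrt{L/s}\}$. The inputs $\mu_\tau$ and $\mu_{-\tau}$ differ in four weights of the third measure, by $2\tau/Z$ each. Thus
$$\mathrm{KL}(\mu^3_\tau\,\|\,\mu^3_{-\tau})\le\chi^2(\mu^3_\tau\,\|\,\mu^3_{-\tau})\le4\Big(\frac{2\tau}Z\Big)^2\cdot4Z\le\frac{8\tau^2}L\le\frac1{2s}.$$
By Pinsker's inequality, the two sample laws are at total variation distance at most $1/2$. Le Cam's two-point bound then shows that every $\hat\theta$ satisfies
$$\max_\pm\mathbb E\,|\hat\theta-\theta_{\pm\tau}|\ \ge\ \frac{\theta_\tau-\theta_{-\tau}}4=\frac{2^L\tau}{2Z}\ \ge\ \frac1{640}\min\Big\{1,\frac{2^L}{\sqrt{Ls}}\Big\}.$$
Lemma 2.5 gives (iii) for $m=3$, since $n/12-5/2\le L\le n$.

**More measures:** For $m>3$, add $m-3$ Dirac measures at an existing support point. This changes neither $R$ nor the optimal couplings. It shrinks all barycenters towards that point by the factor $3/m$, so the family is $\frac1{28m}$-readable. For $d>2$, embed the plane in $\mathbb R^d$. ∎

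### 4.2 Random Weights

The doubling chain is sensitive only while $\tau$ is exponentially small. To obtain sensitivity on a whole box, we alternate doubling with folding, which keeps the signal bounded.

**Network construction:** We order the triples of a packing problem and give the $t$-th triple gain $4^{-t}$. Each triple has a *level* $u_t$, and we call $\xi_t=w_t-u_t$ its *signal*. There are two kinds of items.

- An *idle* item lies in a single triple $t$. Its nominal capacity is $2u_t$.
- Any other item $i$ is an *input* of the last triple that contains it, and an *output* of the earlier ones, which *feed* it. Its nominal capacity is $\sum_{t\ni i}u_t+o_i$, where the offset $o_i$ is zero unless stated otherwise.

Let $\varepsilon_i$ be the actual capacity of $i$ minus its nominal capacity. We will show that the optimal solution obeys
$$\xi_t=\min_{i\text{ input of }t}\Big(o_i+\varepsilon_i-\sum_{t'\text{ feeds }i}\xi_{t'}\Big). \tag{3}$$
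We use triples as four kinds of gates. The last column gives the signal when all $\varepsilon_i$ are zero.

| Gate | Inputs | Other items | Signal |
|---|---|---|---|
| negation | one, fed once | one output, one idle | $-\xi$ |
| branch | one, fed once | two outputs | $-\xi$ |
| sum | one, fed twice | one output, one idle | $-\xi-\xi'$ |
| minimum | two, each fed once, with offset $o$ | one output | $\min\{o-\xi,o-\xi'\}$ |

A *wire* is a chain of four or five negations, and its parity determines the sign that it transmits. All other gates are pairwise disjoint and are joined only by wires. We color the three items of each such gate with distinct colors. This coloring extends along each wire, because a path with at least two edges is $3$-colorable for any prescribed end colors.

A branch joined by two wires to a minimum computes the *fold* $\xi\mapsto o-|\xi|$. A branch joined by two wires to a sum computes the *doubling* $\xi\mapsto2\xi$. A *stage of scale $\sigma$* consists of four folds with offsets $\sigma/2,\sigma/4,\sigma/8,\sigma/16$, followed by three doublings. Each of these seven parts is preceded by a wire, and all triples of the stage have level $10\sigma$.

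The network starts with one negation of level $10$. Its input, the *source*, is fed by no triple. Next come $L$ stages of scale $1$, and then stages of scales $2,4,\dots,2^K$, where $K=\lceil\log_2L\rceil$. Triples are ordered along the flow of the signal. The last triple is $t^*$, and we make its output item idle.

**Lemma 4.4.** The list of triples is sparse. The number of items and the total nominal capacity are $O(L)$. Moreover, there is an absolute constant $\eta\in(0,\frac1{10}]$ such that the following holds whenever all capacities are within a factor $1\pm\eta$ of nominal.

(i) The optimal packing is unique, and $w_{t^*}=2^K(10+\Phi(\varepsilon))$. Here $\varepsilon\in[-10\eta,10\eta]$ is the deviation of the source, and the function $\Phi$ depends on the other capacities.

(ii) If $\varepsilon$ is uniform on an interval $J\subseteq[-10\eta,10\eta]$ of length at least $2^{-L}$, then $\Phi(\varepsilon)$ has density at most $9$.

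Appendix C contains the proof. Part (ii) says that knowing the source to $L$ bits still leaves the output spread over a constant range.

**Theorem 4.5.** There are absolute constants $c,\eta>0$ with the following property. For every sufficiently large $n$, there are three supports in $\mathbb R^{18}$ of at most $n$ points each, with nominal weights that are all at least $c/n$.

Multiply all weights but one in each measure by independent factors uniform on $[1-\eta,1+\eta]$. Let the remaining weight restore total mass $1$; it changes by a factor within $1\pm2\eta$. Then every estimator with $s\le2^{cn}$ has $\mathrm{err}\ge c^z$ with probability at least $1/4$ over the weights and the samples.

*Proof.* **The random input:** Choose $L=\Theta(n)$ so that the network has at most $n-2$ items. Let $C=O(L)$ be its total nominal capacity, and put $Z=10C$. Apply Theorem 3.3. Give each item its nominal capacity divided by $Z$ as its nominal weight, and split the rest of each measure equally between its two dummy points.

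Each dummy point then has weight between $4.5C/Z$ and $5C/Z$, and all nominal weights are $\Omega(1/n)$. In each measure we let one dummy point restore the total. Its weight changes by at most $6\eta C/Z$, which is within the claimed factor.

After the perturbation, the capacities sum to at most $2C$, and each dummy point has weight at least $2C/Z$. By Theorem 3.3 and Lemma 4.4, the family is $\frac18$-readable with value
$$\theta=2^K(10+\Phi(\varepsilon))/Z .$$

**Hiding the source:** For large $L$, split $[-10\eta,10\eta]$ into equal intervals of length between $2^{-L}$ and $2^{1-L}$. Reveal to the estimator the interval $J$ that contains $\varepsilon$, together with all other random factors. Given this information, $\varepsilon$ is uniform on $J$.

Two values in $J$ give inputs that differ only in the measure containing the source, by at most $2^{1-L}/Z\le2^{-L}$ in total variation. Let $s\le2^{L-2}$. Then the joint law of $\varepsilon$ and the samples is within total variation distance $1/4$ of a law under which they are independent. To obtain that law, draw the samples using the midpoint of $J$.

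Under the independent law, Lemma 4.4(ii) gives
$$\Pr\Big[|\hat\theta-\theta|<\frac{2^K}{36Z}\Big]\le9\cdot\frac2{36}=\frac12 .$$
So under the true law, $|\hat\theta-\theta|\ge2^K/(36Z)$ with probability at least $1/4$. Since $2^K\ge L$ and $Z=O(L)$, this threshold is $\Omega(1)$. Lemma 2.5 completes the proof. ∎

## 5 Conclusion and future work

For a fixed number of measures with $n$ atoms each, the barycenter can be learned from polynomially many samples exactly when there are at most two measures or the dimension is one. In all other cases the sample complexity is $2^{\Theta(n)}$, although the objective value remains easy to estimate.

We have not matched the constant in the exponent or determined its dependence on $m$. Theorem 4.5 uses dimension $18$, and we do not know whether it holds in the plane. Finally, both lower bounds use designed locations. It would be useful to know whether randomly perturbing the locations restores polynomial sample complexity.

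# Appendix

## A Proof of Section 2

*Proof of Lemma 2.3.* Let $V=\frac1m\sum_l\|x^l-\bar x\|^2$. Given $\nu$, glue optimal plans between $\nu$ and each $\mu^l$ to obtain $(y,x^1,\dots,x^m)$. Then
$$\frac1m\sum_lW_2^2(\mu^l,\nu)=\mathbb E\|y-\bar x\|^2+\mathbb EV .$$
Conversely, under any coupling, the law of $\bar x$ has objective value at most $\mathbb EV$. So the barycenters are exactly the laws of $\bar x$ under couplings that minimize $\mathbb EV$. Finally,
$$V=\Big(\frac1m-\frac1{m^2}\Big)\sum_l\|x^l\|^2-\frac2{m^2}\sum_{l<l'}\langle x^l,x^{l'}\rangle,$$
and the expectation of the first sum is fixed by the marginals. ∎

*Proof of Lemma 2.5.* Couple $y\sim\hat\nu$ with $y'\sim\nu$, where $\nu$ is any barycenter. With probability at least $|\hat\theta-\theta(\mu)|$, exactly one of the events $\|y-y^*\|<\kappa R/2$ and $y'=y^*$ occurs. In that case $\|y-y'\|\ge\kappa R/2$. ∎

## B Proof of Section 3

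*Proof of Theorem 3.1.* **Matched triples:** Within each measure the labels are distinct. If $P$ and $Q$ come from different copies, then $Q-P$ involves a symbol $\rho_k$, so it is not a label of the third measure. Every unboxed entry of the table involves three distinct rows, so it is not such a label either. Hence the matched triples are exactly the eight boxed triples of each copy.

These eight triples form a cycle through the eight labels of copy $k$, and each of those labels has weight $u_k/Z$. Consider a nonnegative measure on matched triples with the prescribed first two marginals. For some $w_k\in[0,u_k]$, it must give mass $w_k/Z$ to the four diagonal triples of copy $k$, and mass $(u_k-w_k)/Z$ to the other four.

Reading off the table, the third marginal of this measure is
$$\big(U^-_\alpha+(Bw)_\alpha\big)/Z\ \text{ at }\alpha,\qquad\big(U^+_\alpha-(Bw)_\alpha\big)/Z\ \text{ at }\alpha+\Delta .$$
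This agrees with (1) if and only if $Bw=\beta$. So couplings supported on matched triples correspond affinely and bijectively to points of $\mathcal P(b)$. Each has total mass $4\sum_ku_k/Z=1$. In particular, the weights form probability vectors whenever $\mathcal P(b)\ne\emptyset$.

Every label lies in some matched triple, which gives the bound on the weights in (i). An entry of $b$ occurs in $\beta$ only in its own row and in the dummy row, which gives (ii).

**The map $\lambda$:** Number the symbols $1,\dots,G$, where $G\le3N+2$. Put $M=12G^{11}+1$ and $H=4M^{12}$. Let $\lambda_0$ send symbol $i$ to $\sum_{j=0}^{11}i^jM^j$, and extend it additively.

Consider a nonzero signed sum $E$ of at most $12$ symbols, with coefficients $c_i$. The numbers $D_j=\sum_ic_ii^j$, for $0\le j\le11$, are not all zero by the Vandermonde determinant. They also satisfy $|D_j|<M$. Since $\lambda_0(E)=\sum_jD_jM^j$, we obtain $0<|\lambda_0(E)|<H/4$.

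Choose a copy $k^*$ of variable $j^*$, and let $e^*$ be its row $e$. Let $\lambda_1$ be the additive map with $\lambda_1(e^*)=1$ and $\lambda_1(\Delta)=\lambda_1(\rho_{k^*})=2$ that vanishes on all other symbols. Set $\lambda=\lambda_0+H\lambda_1$. Then $\lambda(E)\ne0$ for every $E$ as above.

Each expression $P-Q+T$, and each difference of two labels of one measure, is a signed sum of at most $12$ symbols. Therefore distinct labels of a measure receive distinct locations, and $p+q+r=0$ holds exactly on matched triples. Every label has $|\lambda|\le6H$. So all points have norm at most $14H=N^{O(1)}$, and $R\le28H$.

**Barycenters:** The expectation of the first term of (2) is fixed by the marginals. Hence, if $\mathcal P(b)\neq\emptyset$, the optimal couplings are exactly those supported on matched triples. A matched triple has mean
$$y=\tfrac13(2p,\,-p-3r),\qquad\text{so that}\qquad p=\tfrac32y_1,\quad r=-\tfrac12y_1-y_2 .$$
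Distinct matched triples thus have distinct means, and Lemma 2.3 gives (i).

**Isolation:** Let $y^*$ be the mean of the top left triple of copy $k^*$. Its mass is $w_{j^*}/Z$, and it has $(\lambda_1(P),\lambda_1(T))=(2,1)$. Every other matched triple falls into one of three cases:

- It belongs to another copy, and then $\lambda_1(P)\in\{-1,0,1\}$.
- It belongs to $k^*$ and uses $P_1$ or $P_2$, and then $\lambda_1(P)=3$.
- It belongs to $k^*$ and uses $P_0$ or $P_3$, and then $\lambda_1(T)\ge2$.

In each case, $p$ or $r$ differs from its value at $y^*$ by at least $H/2$. Both $p$ and $r$ are $\frac32$-Lipschitz functions of $y$. So the mean is at distance at least $H/3\ge R/84$ from $y^*$, which proves (iii). ∎

*Proof of Theorem 3.3.* **Numbers attached to items:** Let $E$ be the incidence matrix with one row per listed triple and one column per item. By sparsity, a linear combination of at least two rows with nonzero coefficients has at least four nonzero entries. Hence the rows are independent, and the indicator vector of an unlisted triple is not in the row space.

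By independence, there is a vector $\psi$ with $\sum_{i\in t}\psi_i=\gamma_t$ for every listed $t$. A vector space over $\mathbb R$ is not a finite union of proper subspaces. So there is also $\lambda\in\ker E$ with $\sum_{i\in t}\lambda_i\ne0$ for every unlisted triple $t$ having one item of each color. Scale $\lambda$ so that the squares of these sums exceed $3\|\psi\|_\infty$. Put $\varphi_i=\lambda_i^2-\psi_i$.

**Costs:** Each color receives two dummy points, one *serving* each of the other two colors. For a large number $\Lambda$, define the cost of a pair of points of different colors as follows:

- Two items $i,i'$ cost $2\lambda_i\lambda_{i'}$.
- An item $i$ and a dummy point cost $-\varphi_i/2$ if the dummy point serves the color of $i$, and $\Lambda$ otherwise.
- Two dummy points cost $0$.

The cost of a triple is the sum of its three pair costs, plus $\varphi_i$ for each item $i$ in it.

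Three items cost $(\sum\lambda_i)^2-\sum\psi_i$. This equals $-\gamma_t$ on a listed triple and is positive on an unlisted one. An item together with the two dummy points serving its color costs $0$, and so do three dummy points. Every remaining triple contains a pair of cost $\Lambda$, because a dummy point serves only one color. For large $\Lambda$, such triples have positive cost.

**Equivalence:** Multiply all masses by $Z$. Any coupling restricts on the listed triples to a feasible packing $w$, and its cost is at least $-\sum_t\gamma_tw_t$.

Conversely, every feasible $w$ extends to a coupling of exactly this cost. Match the unused capacity of each item with the two dummy points serving its color; they have enough mass by assumption. Only dummy mass remains, and its total is the same in all three colors, so we may couple it arbitrarily. Hence every coupling of minimum cost restricts to an optimal packing.

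**Euclidean realization:** The matrix of pair costs between two colors is a matrix of rank at most one, bordered by two rows and two columns. Its rank is at most $5$, so its negative is a matrix of inner products in $\mathbb R^5$. Use a separate block of five coordinates for each pair of colors, and let the remaining color be zero on that block.

Inner products between different colors are now the negatives of the pair costs. The terms $\varphi_i$ contribute an amount fixed by the marginals. So the optimal couplings of Lemma 2.3 are exactly the couplings of minimum cost.

Finally, add one coordinate for each color, on which the other two colors are zero. This preserves all inner products between different colors. In its own coordinate, give the item of $t^*$ a large value $H$, and give the other points of that color distinct values in $[0,1]$.

Let $y^*$ be the mean of $t^*$. For large $H$ we have $R\le2H$, and the mean of any other triple is at distance at least $(H-1)/3\ge R/8$ from $y^*$. ∎

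## C Proof of Section 4

*Proof of Lemma 4.3.* Let $M$ be the matrix that maps a coupling to its marginals. It has at most $mn$ rows and has $m$ ones in each column. By Hadamard's inequality, its subdeterminants are at most $m^{mn/2}$ in absolute value. For $m=2$ it is the incidence matrix of a bipartite graph, so it is totally unimodular.

Let $\pi''$ be any optimal coupling for $\mathbf a'$. The vector $(\pi''-\pi,\mathbf a'-\mathbf a)$ lies in the kernel of $[M,-I]$. Every vector in a subspace is a sum of nonzero vectors of minimal support in that subspace, each agreeing with it in sign wherever nonzero [19]. Denote these summands by $(h_k,g_k)$.

Let $h$ be the sum of those $h_k$ with $g_k=0$. By sign agreement, $\pi+h$ and $\pi''-h$ are nonnegative. They are therefore couplings for $\mathbf a$ and $\mathbf a'$, respectively. Since $\pi$ and $\pi''$ are optimal, the linear objective vanishes on $h$. Thus $\pi'=\pi''-h$ is optimal.

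By Cramer's rule, each summand has at most $mn+1$ nonzero entries, and the ratio of any two of them is at most $\Gamma$ in absolute value. So $\|h_k\|_1\le mn\Gamma\|g_k\|_1$ whenever $g_k\neq0$. Sign agreement gives $\sum_k\|g_k\|_1=\|\mathbf a'-\mathbf a\|_1$. Summing over the $k$ with $g_k\ne0$ proves the lemma. ∎

*Proof of Lemma 4.4.* **Size and sparsity:** A stage of scale $\sigma$ has $O(1)$ items and nominal capacity $O(\sigma)$. The scales sum to $O(L)$, which gives the size bounds.

Consider a set of $k\ge2$ triples. If it contains four negations, their idle items witness sparsity. Otherwise it contains no complete wire. Every cycle in the triple–item incidence graph traverses a complete wire, so the incidence graph of our set is a forest.

This forest has $3k$ edges, and hence at least $2k+1$ items. At most $k-1$ of them can have degree two or more. So at least $k+2\ge4$ items have degree one.

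**The optimum is greedy:** Define $w$ in order by
$$w_t=\min_{i\in t}\Big(c_i-\sum_{t'<t,\ t'\ni i}w_{t'}\Big). \tag{4}$$
Suppose that a feasible solution first differs from $w$ at $t$. It is then smaller there, say by $\delta$. Raise that entry by $\delta$. At each of the three items of $t$, feasibility can be restored by lowering later entries by at most $\delta$ in total. The objective increases by at least $\delta4^{-t}-3\delta4^{-t-1}>0$. So $w$ is the unique optimum.

**One stage:** We first analyze the recursion (3) on a stage of scale $\sigma$ whose incoming signal lies in $[-\sigma,\sigma]$.

Without noise, the four folds map this interval successively onto the centered intervals of radii $\sigma/2,\sigma/4,\sigma/8,\sigma/16$. The three doublings then map it onto $[-\sigma/2,\sigma/2]$. The resulting map has slopes $\pm8$, and its breakpoints are the multiples of $\sigma/8$ in $(-\sigma,\sigma)$.

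With noise, each $\varepsilon_i$ in the stage is $O(\eta\sigma)$, and there are $O(1)$ of them. A fold becomes $\xi\mapsto o+\delta-|\xi-\delta'|$ and a doubling becomes $\xi\mapsto2\xi+\delta$, with shifts $\delta,\delta'=O(\eta\sigma)$. So the slopes remain $\pm8$, while signals and breakpoints move by $O(\eta\sigma)$. For a small absolute constant $\eta$, we conclude that:

- the outgoing signal lies in $[-\sigma,\sigma]$;
- the breakpoints are at least $\sigma/16$ apart;
- every signal in the stage satisfies $|\xi_t|\le2\sigma=u_t/5$.

The first signal is $\varepsilon\in[-1,1]$ and the scales never decrease, so these conclusions apply to all stages in turn.

**The greedy solution obeys (3):** We use induction on $t$. The minimum in (4) over the inputs of $t$ equals $u_t$ plus the right side of (3), so it is at most $1.2u_t$. An idle item offers at least $2(1-\eta)u_t>1.2u_t$.

An output item of $t$ is an input of a later triple $t'$ with $u_{t'}\ge u_t$. Its nominal capacity is at most $4u_{t'}$. It has at most one other feeder, whose signal is at most $u_{t'}/5$ in absolute value. So it offers at least
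$$u_t+u_{t'}\big(1-\tfrac15-4\eta\big)>1.2u_t .$$
Hence the minimum in (4) is attained at an input, and (3) holds. Let $\Phi(\varepsilon)$ be the last signal divided by $2^K$. This proves (i).

**The density bound:** Let $\Phi_0(\varepsilon)=\varepsilon$, and let $\Phi_j(\varepsilon)$ be the outgoing signal of stage $j$ divided by the scale of that stage. Then $\Phi_j=F_j\circ\Phi_{j-1}$. The map $F_j$ is piecewise linear, its absolute slope is a constant equal to $8$ or $4$, and its breakpoints are at least $1/16$ apart.

Let $V_j$ be the total variation of $\Phi_j$ on $J$, and let $M_j$ be the number of its linear pieces on $J$. A piece of $\Phi_{j-1}$ whose image has length $\ell$ is cut into at most $2+16\ell$ pieces. Therefore $M_j\le2M_{j-1}+16V_{j-1}$, while $V_j\ge4V_{j-1}$. It follows that
$$\frac{M_j}{V_j}\le\frac12\cdot\frac{M_{j-1}}{V_{j-1}}+4,\qquad\frac{M_0}{V_0}=\frac1{|J|}\le2^L .$$
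Thus $M_j/V_j\le9$ for all $j\ge L$.

The absolute slope of $\Phi_j$ is the constant $V_j/|J|$. So each linear piece contributes at most $1/V_j$ to the density of $\Phi_j(\varepsilon)$, and that density is at most $M_j/V_j\le9$. Taking $j=L+K$ proves (ii). ∎
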